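\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rb}{\overline{\mathcal{R}}}
\newcommand{\Ts}{T_{\mathrm{st}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zero forcing, Kalman margins and quantum control times on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
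\maketitle

\begin{abstract}
Burgarth, D'Alessandro, Hogben, Severini and Young proved that a quantum walk on a connected network with couplings of one sign is controllable from a set $S$ of vertices exactly when an associated linear system satisfies the Kalman condition. We give a quantitative form of this theorem for any Hermitian $n\times n$ drift $A$, with controls of unbounded strength. Let $\delta$ be the distance from $A$ to failure of the Kalman condition. With one control vertex, the worst-case state transfer time lies between $1/\delta$ and $C\sqrt n/\delta$, and every unitary is reached in time $n/\delta$, up to factors logarithmic in $n$ and $\|A\|/\delta$. Both powers of $n$ are optimal. The bounds extend to connected control sets, with constants depending on the size of the set and on its couplings. For arbitrary $S$, the control time is within a factor $O(n^4\log n)$ of the inverse distance to quantum uncontrollability, which we estimate when $S$ is a zero forcing set of a connected graph. For the uniform chain controlled at one end, the known lower bound of order $n^2$ is attained for states, and up to a factor $\log^2n$ for unitaries.
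\end{abstract}

\section{Introduction}

This paper relates the time needed to control a quantum system on a network to the robustness of a classical linear system on the same network, and to the graph theoretic process of zero forcing. We first recall these notions and the earlier work, and then describe the results.

\subsection{Background}

Let $A=[a_{jk}]$ be a Hermitian $n\times n$ matrix, $n\ge2$. Its graph $\G(A)$ has vertex set $V=\{1,\dots,n\}$ and an edge $jk$ whenever $j\ne k$ and $a_{jk}\neq0$. Fix a set $S\subseteq V$ of $s\ge1$ control vertices and put $P_j=e_je_j^*$. The linear system $\dot x=Ax+\sum_{j\in S}u_je_j$ is controllable if and only if it satisfies the \emph{Kalman condition}: the vectors $A^me_j$, $j\in S$, $0\le m<n$, span $\C^n$. The quantum system that switches among the Hamiltonians $A$ and $P_j$, $j\in S$, is controllable if and only if $iA$ and the $iP_j$ generate the Lie algebra $u(n)$ \cite{JS}.

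Building on work of Godsil and Severini \cite{GS}, Burgarth, D'Alessandro, Hogben, Severini and Young \cite[Theorem 3.7 and Corollary 3.8]{BDHSY} proved that these two conditions are equivalent when $A$ is real, $\G(A)$ is connected, and the nonzero off-diagonal entries have one sign. They also showed that both then hold if $S$ is a zero forcing set. To define this term, color $S$ black and the other vertices white. In each round, blacken every vertex that is the only white neighbor of some black vertex. If all vertices become black, $S$ is a \emph{zero forcing set}, and the number of rounds used is its \emph{propagation time} \cite{Hog}. Zero forcing was later shown to characterize strong structural controllability of linear systems \cite{MZC}.

Rank conditions do not say how long a control takes. As is usual in this subject \cite{KBG,BBZ,LABR}, we regard the control fields as arbitrarily strong, so that only the time spent under $A$ is counted. Let $K$ be the group of diagonal unitary matrices whose diagonal entries outside $S$ equal $1$, and let
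\[
\RR_t=\Big\{D_Ne^{-ih_NA}\cdots D_1e^{-ih_1A}D_0:\ N\ge0,\ D_k\in K,\ h_k\ge0,\ \sum h_k\le t\Big\}.
\]
The drift cannot be reversed. The \emph{control time} $T$ is the infimum of the $t$ with $\RR_t=U(n)$. The \emph{state transfer time} $\Ts\le T$ is the infimum of the $t$ such that $y\in\RR_tx$ for all unit vectors $x,y$.

Burgarth, Borggaard and Zimbor\'as \cite{BBZ} bounded the control time from below by a constant times the inverse distance to uncontrollability; see \cite{WB} for refinements. They deduced that a uniform chain controlled at one end needs time at least of order $n^2$. This benchmark had been studied numerically in \cite{BMM,LARR}. Upper bounds are scarcer. The estimates of Agrachev and Chambrion \cite{AC} require a control Hamiltonian with nonresonant spectrum and a drift with no vanishing entries, and Chambrion \cite{Ch} has recently treated sparse and degenerate systems by a flux analysis on graphs. Gokler, Lloyd, Shor and Thompson \cite{GLST} obtain approximate control in polynomial time by weak resonant driving, under spectral nondegeneracy assumptions. When $S=V$ and $\G(A)$ is connected, Lee, Arenz, Burgarth and Rabitz \cite{LABR} prove $T=O(n^3/a_0)$, where $a_0$ is the smallest modulus of an edge weight.

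\subsection{Contribution and physical motivation}

By the Hautus test \cite{Ha}, the Kalman condition fails exactly when some eigenvector of $A$ vanishes on $S$. We define the \emph{Kalman margin}
\[
\delta=\min\{|(A-\lambda)x|:\ \lambda\in\R,\ |x|=1,\ x_j=0\text{ for all }j\in S\}.
\]
It is the norm of the smallest Hermitian perturbation of $A$ that destroys the Kalman condition, a structured version of the distance studied in \cite{Ei}. Under its hypotheses, the theorem of \cite{BDHSY} says that $T<\infty$ if and only if $\delta>0$.

Our main result, Theorem \ref{sharp}, shows that $\delta$ also governs the size of $T$. For every Hermitian $A$ and one control vertex, with $\delta>0$,
\[
\frac1\delta\le\Ts\le\frac{C\sqrt n}{\delta},\qquad
T\le\frac{Cn\log^2n}{\delta}\,\log\frac{n\|A\|}{\delta}.
\]
The first upper bound is optimal up to the constant and the second up to the logarithms (Example \ref{star}). Targets are reached exactly, and there is no nonresonance assumption. The same bounds hold whenever $S\ne V$ induces a connected subgraph, with constants that depend only on $s$ and on a ratio of couplings at $S$.

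For arbitrary $S$ there is a second obstruction: the system may nearly split into two parts, each with its own control vertices. If $\sigma$ is the distance to such a splitting and $\varepsilon=\min(\delta,\sigma)$, Theorem \ref{general} gives
\[
1/\varepsilon\le T\le Cn^4\log n/\varepsilon
\]
for all Hermitian $A$ and all $S$. This contains the theorem of \cite{BDHSY}, and it is a converse, for vertex controls, to the speed limit of \cite{BBZ}. We do not claim that the exponent $4$ is optimal. For the uniform chain controlled at one end we prove that $\Ts$ has order $n^2$ and that $T=O(n^2\log^2n)$, which matches the lower bound of \cite{BBZ} up to the logarithms.

Physically, the amplitude stored at a control vertex acts as a source for the rest of the network. Rapid changes of the on-site energy set the phase and the effective strength of this source. The quantum state can therefore follow any trajectory of a linear system that stays in a fixed ball, and the question becomes how much a linear control has to overshoot.

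Section \ref{prelim} makes this precise and reduces the synthesis of unitaries to state transfer. Section \ref{main} proves the bounds above, Section \ref{zf} treats zero forcing sets, and Section \ref{end} lists what remains open.

\section{Reachable sets: terminology and preliminary results}\label{prelim}

We write $|\cdot|$ for the Euclidean norm, $\ip xy=x^*y$, and $\|\cdot\|$, $\|\cdot\|_2$ for the operator and Frobenius norms. The geodesic distance on the unit sphere of $\C^n$ is $d$. The letters $c,C,C_1,\dots$ denote positive absolute constants, and a minimum over the empty set is $\infty$. We assume $1\in S$ and put
\[
P=\sum_{j\in S}P_j,\qquad Q=I-P,\qquad X=\range Q,\qquad A'=QAQ.
\]
The closures $\Rb_t$ are compact, and $\Rb_{t+t'}=\Rb_t\Rb_{t'}$ and $\bigcap_{t'>t}\Rb_{t'}=\Rb_t$. We say that $x$ can be \emph{steered} to $y$ in time $t$ if $y\in\Rb_tx$; the closure is removed in Proposition \ref{gates}. By the Lie--Trotter formula, $\Rb_t$ contains the propagator of every piecewise continuous Hamiltonian on $[0,t]$ with values in the convex set
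\[
\HH=\operatorname{conv}\{DAD^*:D\in K\}+\Span_\R\{P_j:j\in S\}.
\]

\begin{defn}{\rm
Let $\varepsilon$ be the minimum of $\|[A,\Pi]\|$ over the orthogonal projectors $\Pi\ne0,I$ that commute with $K$. Each $e_j$, $j\in S$, lies in the range or in the kernel of such a projector. Let $\sigma$ be the same minimum restricted to projectors for which both cases occur.}
\end{defn}

The inequality in the next proposition is the symmetry speed limit of \cite{BBZ}.

\begin{prop}\label{lower}
We have $\varepsilon=\min(\delta,\sigma)$ and $\Ts\ge1/\varepsilon$.
\end{prop}

\begin{proof}
Note that $\|[A,\Pi]\|=\|(I-\Pi)A\Pi\|$. If $\Pi$ is not counted in $\sigma$, we may assume $\range\Pi\subseteq X$, replacing $\Pi$ by $I-\Pi$ if necessary. An eigenvector of $\Pi A\Pi$ in $\range\Pi$ then shows that $\|[A,\Pi]\|\ge\delta$. Conversely, $\|[A,xx^*]\|\le|(A-\lambda)x|$ for unit $x\in X$. For the inequality, $\ip\psi{\Pi\psi}$ is unchanged by $K$ and changes at rate at most $\|[A,\Pi]\|$ under the drift.
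\end{proof}

A \emph{trajectory} is a locally square integrable function $\xi(t)\in\C^n$ such that $Q\xi$ is absolutely continuous and
\begin{equation}\label{linear}
i\frac{d}{dt}Q\xi=QA\xi .
\end{equation}
This is a linear system with state $Q\xi$ and input $P\xi$. To a vector $\xi$ with $|Q\xi|\le1$ we attach the unit vector
\[
\hat\xi=Q\xi+\alpha\sum_{j\in S}e_j,\qquad \alpha=\sqrt{(1-|Q\xi|^2)/s}.
\]
Call $S$ \emph{connected} if it induces a connected subgraph of $\G(A)$. In that case fix a spanning tree of this subgraph, let $a$ be the smallest modulus of its edge weights, and put
\begin{equation}\label{kappa}
\kappa=s\max\{1,\|QAP\|/a\}^{1/2},\qquad r=\frac1{2\kappa},\qquad\tau_S=\frac{\pi(s-1)}a .
\end{equation}
For $s=1$ this means $\kappa=1$, $r=1/2$ and $\tau_S=0$. The averaging over phases in the next proof is standard dynamical decoupling, as in \cite{LABR}.

\begin{lem}\label{sim}
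Let $S$ be connected and let $\Sigma=P-Q$.
\begin{enumerate}
\item[(a)] There is a continuous map $H:\{|\xi|\le r\}\to\HH$ with $H(-\xi)=\Sigma H(\xi)\Sigma$ such that $i\frac d{dt}\hat\xi=H(\xi)\hat\xi$ along every continuous trajectory in this ball.
\item[(b)] If $y,y'\in\range P$ and $|y|=|y'|$, some element of $\Rb_{\tau_S}$ maps $y$ to $y'$ and acts on $X$ as $e^{-i\tau_SA'}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $b_j=QAe_j$. Average $DAD^*$ over $D\in K$, keeping fixed either one phase $D_{jj}$ or one ratio $D_{jj}/D_{kk}$. Taking convex combinations shows that $\HH$ contains
\begin{equation}\label{avail}
A'+\sum_{j\in S}(v_jb_je_j^*+\bar v_je_jb_j^*+u_jP_j)+\sum_{jk}(c_{jk}e_je_k^*+\bar c_{jk}e_ke_j^*)
\end{equation}
whenever $u_j\in\R$ and $\sum|v_j|+\sum|c_{jk}|/a\le1$. Here $jk$ runs over the edges of the tree.

(a) Write $\phi=Q\xi$ and $\bar\xi_j\ip{b_j}\phi=G_j+iF_j$ with $F_j,G_j$ real, and let $F$ be the mean of the $F_j$, $j\in S$. Take $v_j=\xi_j/\alpha$, $u_j=-G_j/\alpha^2$ and $c_{jk}=i\theta_{jk}$, where $\theta_{jk}=-\theta_{kj}$ is the unique real flow on the tree with
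\[
\sum_k\theta_{jk}=(F-F_j)/\alpha^2\qquad(j\in S).
\]
We have $\alpha^2\ge1/(2s)$ and $\sum|F_j|\le\|QAP\|r^2/2$. Hence $\sum|v_j|\le\sqrt2\,sr\le1/\sqrt2$. Also $|\theta_{jk}|\le\sum_l|F_l|/\alpha^2\le s\|QAP\|r^2$, so $\sum|c_{jk}|/a\le1/4$. Thus \eqref{avail} defines $H(\xi)\in\HH$. Replacing $\xi$ by $-\xi$ changes only the signs of the $v_j$.

By construction $QH(\xi)\hat\xi=QA\xi$, and the $j$th entry of $H(\xi)\hat\xi$ is $iF/\alpha$ for $j\in S$. Along a trajectory, $s\alpha\dot\alpha=-\operatorname{Re}\ip\phi{\dot\phi}=sF$. This proves (a).

(b) Take all $v_j=0$. Working inward from the leaves, $s-1$ two-level rotations along the tree, each lasting at most $\pi/(2a)$, move $y$ to a multiple of $e_1$. Adjust the phase, apply the inverses of the corresponding rotations for $y'$, and use $A'$ for the remaining time.
\end{proof}

\begin{defn}{\rm
For $1\le m\le n$, let $t_m\in[0,\infty]$ be the least $t$ such that every $m$-dimensional subspace of $\C^n$ contains a unit vector that can be steered to $e_1$ in time $t$. Thus $t_1\ge t_2\ge\dots\ge t_n$.}
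\end{defn}

In the rest of this section $S$ is arbitrary, and $\mu$ is the Haar probability measure on $U(n)$. The following lemma is a quantitative form of the classical accessibility property \cite{JS}.

\begin{lem}\label{seed}
If $t_1<\infty$, then $\RR_t$ has nonempty interior for every $t>0$, and $\mu(\Rb_{t_1})\ge\exp(-Cn^7)$.
\end{lem}

\begin{proof}
We work in the real space of Hermitian matrices, of dimension $q=n^2$, with the Frobenius norm. Fix an integer $N\ge1$ and put $h=t_1/N$ and $\eta=1/(N\sqrt n)$.

Let $F$ be a proper subspace containing $P_1$. A unit matrix orthogonal to $F$ has an eigenvalue of modulus at least $n^{-1/2}$, so $\dist(xx^*,F)\ge n^{-1/2}$ for some unit vector $x$. Moreover $xx^*=U^*P_1U$ for some $U\in(\Rb_h)^N$. The function
\[
U\mapsto\max\{\dist(U^*BU,F):B\in F,\ \|B\|_2=1\}
\]
is subadditive under products. Hence there are $W\in\Rb_h$ and a unit $B\in F$ with $\dist(W^*BW,F)\ge\eta$. Every unit element of $F+\R W^*BW$ then has the form $B'+\lambda W^*BW$ with $B'\in F$ and $\|B'\|_2+|\lambda|\le3/\eta$.

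By induction on $k<q$, the convex hull of $\{\pm U^*P_1U:U\in\Rb_{kh}\}$ contains the ball of radius $(\eta/3)^k$ in a $(k+1)$-dimensional subspace containing $P_1$. So for each unit matrix $Y$ there is $U\in\RR_{qh}$ with $|\tr(YU^*P_1U)|\ge\rho:=(\eta/3)^q$.

Now choose $U_1,\dots,U_q\in\RR_{qh}$ successively, and put $W_0=I$, $W_k=U_kW_{k-1}$ and $B_k=W_k^*P_1W_k$. At step $k$ apply the last statement to $W_{k-1}YW_{k-1}^*$, where $Y$ is a unit matrix orthogonal to $B_1,\dots,B_{k-1}$. Then $B_k$ has distance at least $\rho$ from the span of its predecessors. Cramer's rule and Hadamard's inequality give $\|\sum\theta_kB_k\|_2\ge\beta|\theta|$ for $\theta\in\R^q$, where $\beta=\rho^q/q$. The set $\RR_{q^2h}$ contains
\begin{equation}\label{insert}
e^{i\theta_qP_1}U_q\cdots e^{i\theta_1P_1}U_1=W_q\,e^{i\theta_qB_q}\cdots e^{i\theta_1B_1}.
\end{equation}
The second partial derivatives of this map of $\theta$ have norm at most $1$. On the ball $|\theta|<\beta/(2q)$ its differential is therefore within $\beta/2$ of its value at $0$. So the map is injective there, and its image is open in $U(n)$ with volume at least $(\beta^2/4q)^q\omega_q$, where $\omega_q$ is the volume of the unit ball of $\R^q$. Since $N$ is arbitrary, the first claim follows.

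The exponential map is $1$-Lipschitz and maps the ball of radius $\pi\sqrt n$ in $u(n)$ onto $U(n)$, so $U(n)$ has volume at most $(\pi\sqrt n)^q\omega_q$. Taking $N=q^2$ gives the second claim.
\end{proof}

If the drift were reversible, one could build any unitary from $n$ rank-one rotations, undoing a state transfer after each. We cannot undo the transfers. Instead we combine the Cartan--Dieudonn\'e factorization, in the flexible form used in \cite{BW}, with Ruzsa's triangle inequality \cite{Tao}.

\begin{prop}\label{gates}
We have $\Ts\le t_1(A)+t_1(-A)$ and $T\le C\log n\sum_{m=1}^nt_m$.
\end{prop}

\begin{proof}
We may assume $t_1<\infty$. By Lemma \ref{seed}, if $\RR_t$ is dense in $U(n)$ then $\RR_{t'}\RR_t=U(n)$ for every $t'>0$, and likewise for $\RR_tx$ in the sphere. So it suffices to work with closures. The first inequality follows because $\RR_t(-A)=\RR_t(A)^{-1}$.

Let $g\in U(n)$ and let $y$ be any unit vector in $E=\range(g-I)$. Write $y=u-g^{-1}u$. The vectors $u$ and $g^{-1}u$ have the same norm and the same component in $y^\perp$, so $e^{-i\theta yy^*}u=g^{-1}u$ for some real $\theta$. Then $ge^{-i\theta yy^*}$ fixes $E^\perp$ pointwise and also fixes $u\notin E^\perp$. Thus
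\[
\rank(ge^{-i\theta yy^*}-I)<\rank(g-I).
\]
Start with $g_0=g$ and $W_0=I$. If $m=\rank(g_{k-1}-I)>0$, choose a unit vector $y_k\in\range(g_{k-1}-I)$ and $U_k\in\Rb_{t_m}$ with $U_kW_{k-1}y_k=e_1$. Put $W_k=U_kW_{k-1}$ and $g_k=g_{k-1}e^{-i\theta_ky_ky_k^*}$, with $\theta_k$ as above. The process ends with $g_q=I$ for some $q\le n$. Since $W_k^*P_1W_k=y_ky_k^*$, identity \eqref{insert} shows that both $W_q$ and $W_qg$ belong to $R:=\Rb_{t_1+\dots+t_n}$.

Let $Z\subseteq U(n)$ be compact. For every $g$, the set $\{h\in ZR:hg\in ZR\}$ contains the translate $ZW_q$ of $Z$. Integrating its measure over $g$ gives $\mu(ZR)^2\ge\mu(Z)$. By Lemma \ref{seed},
\[
\mu(R^{k+1})\ge\exp(-C2^{-k}n^7),
\]
which exceeds $1/2$ for some $k\le C\log n$. The product of two compact sets of measure greater than $1/2$ is the whole group.
\end{proof}

\section{Control times and the Kalman margin}\label{main}

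We begin with the linear system. The first half of the next proof is the resolvent method of Burq and Zworski \cite{BZ} and Miller \cite{Mi}. The second half turns its mean square bound into a uniform one.

\begin{lem}\label{hautus}
Let $0<\delta<\infty$ and $\tau=4\pi/\delta$. There is a continuous $\Xi:[0,\tau]\to\C^{n\times n}$, whose columns are trajectories, such that $\Xi(0)=I$, $\Xi(\tau)=0$, $\|\Xi(t)\|_2\le5\sqrt n$ and
\begin{equation}\label{modulus}
\|\Xi(t)-\Xi(t')\|\le C\sqrt n\,\big(\sqrt{\delta|t-t'|}+\|A\|\,|t-t'|\big).
\end{equation}
\end{lem}

\begin{proof}
Put $h=2\pi/\delta$. For $p\in H^1([0,h];X)$ let $f=i\dot p-Ap$ and $F=\sqrt h\,\|f\|_{L^2}$. By Duhamel's formula, $|p(t)|$ differs from $|p(0)|$ by at most $F$. Let $\chi(t)=\sin(\pi t/h)$ and extend $\chi p$ by zero to $\R$. Plancherel's theorem and the definition of $\delta$ give
\[
\delta\|\chi p\|_{L^2}\le\|f\|_{L^2}+\|\dot\chi p\|_{L^2}.
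\]
Multiplying by $\sqrt{2h}$, we get $2\pi(|p(0)|-F)\le\sqrt2F+\pi(|p(0)|+F)$. Hence $|p(0)|\le4F$.

By the Riesz representation theorem, for $x\in\C^n$ there is a function $\xi(t)=\Xi_0(t)x$, linear in $x$, with $\|\xi\|_{L^2}\le4\sqrt h\,|x|$ and
\[
\int_0^h\ip{\xi}{i\dot p-Ap}\,dt=-i\ip x{p(0)}\qquad\text{for all }p\in H^1([0,h];X).
\]
This is the weak form of \eqref{linear} with $Q\xi(0)=Qx$ and $Q\xi(h)=0$. Set $\Xi_0(t)=e^{-itA}$ for $t<0$ and $\Xi_0(t)=0$ for $t>h$. The columns of $\Xi_0$ are then trajectories on $\R$, and so are those of
\[
\Xi(t)=\frac1h\int_0^h\Xi_0(t-u)e^{-iuA}\,du=\frac1h\Big(\int_{t-h}^t\Xi_0(u)e^{iuA}\,du\Big)e^{-itA}.
\]
Clearly $\Xi(0)=I$ and $\Xi(2h)=0$. Both estimates follow from the last expression, the bound $\int_0^h\|\Xi_0\|_2^2\le16nh$ and the Cauchy--Schwarz inequality.
\end{proof}

The next lemma converts linear controls into state transfers. It allows the linear control to work only on the zero set of an odd map. We use the Borsuk--Ulam theorem: a continuous odd map from the unit sphere of $\R^N$ to $\R^k$, $k<N$, has a zero.

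\begin{lem}\label{borsuk}
Let $S$ be connected. Suppose that $\Xi(t)x$, $0\le t\le\tau$, is a continuous trajectory depending linearly on $x\in X$, with $Q\Xi(0)x=x$, and put $N(x)=\max_t|\Xi(t)x|$. Let $M\ge1$, and let $g:X\to\R^k$ be a continuous odd map such that
\[
g(x)=0\quad\Longrightarrow\quad Q\Xi(\tau)x=0\ \text{ and }\ N(x)\le M|x|.
\]
Put $\ell=\lceil\pi\kappa M\rceil$. If $k=0$ or $m>s+k\ell$, then $t_m\le(\ell+2)(\tau+\tau_S)$.
\end{lem}

\begin{proof}
For $\phi$ in the closed unit ball of $X$ put $y=\phi/\max\{1,N(\phi)/r\}$. Let $U_\phi\in\Rb_\tau$ be the propagator of the Hamiltonian $H(\Xi(t)y)$ from Lemma \ref{sim}(a), and define
\[
\Phi(\phi)=e^{-i\tau_SA'}QU_\phi\hat\phi .
\]
By Lemma \ref{sim}(b), $\hat\phi$ can be steered to $\widehat{\Phi(\phi)}$ in time $\tau+\tau_S$. The map $\Phi$ is continuous. It is odd because $U_{-\phi}=\Sigma U_\phi\Sigma$ and $\widehat{-\phi}=\Sigma\hat\phi$.

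Suppose $g(\phi)=0$. Then $U_\phi\hat y=\hat0$. Since $U_\phi$ is an isometry and $\hat y$ lies on the arc from $\hat0$ to $\hat\phi$,
\[
\arcsin|\Phi(\phi)|\le d(U_\phi\hat\phi,\hat0)=d(\hat\phi,\hat y)=\arcsin|\phi|-\arcsin|y|.
\]
Moreover, either $y=\phi$ or $|y|\ge r/M$. As $\ell r/M\ge\pi/2$, we obtain $\Phi^\ell(\phi)=0$ whenever
\begin{equation}\label{zeros}
g(\phi)=g(\Phi(\phi))=\dots=g(\Phi^{\ell-1}(\phi))=0.
\end{equation}
In that case $\hat\phi$ can be steered to $\hat0$, and in a further time $\tau_S$ to $e_1$.

If $k=0$, condition \eqref{zeros} is vacuous, and any unit vector can be steered to some $\hat\phi$ in time $\tau_S$. Otherwise, let $E$ be a subspace of dimension $m>s+k\ell$. The real dimension of $E\cap X$ exceeds $k\ell$, so the Borsuk--Ulam theorem gives a unit vector $\phi=\hat\phi\in E\cap X$ satisfying \eqref{zeros}.
\end{proof}

We also need the following theorem of Pajor and Tomczak-Jaegermann \cite{PT}. Let $\nu$ be a norm on a finite-dimensional real Euclidean space, $\nu^*$ its dual norm, and $\gamma$ a standard Gaussian vector. For each integer $k\ge1$ there is a subspace $F$ of codimension at most $k$ such that
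\begin{equation}\label{lowM}
|y|\le Ck^{-1/2}\,\mathbb E\nu(\gamma)\;\nu^*(y)\qquad(y\in F).
\end{equation}

\begin{thm}\label{sharp}
Let $A$ be Hermitian, let $S\ne V$ be connected, and suppose $\delta>0$. Let $\kappa$ be as in \eqref{kappa}, so that $\kappa=1$ for one control vertex, and put $L=\log(n\|A\|/\delta)$. Then
\[
\frac1\delta\le\Ts\le\frac{C\kappa^3\sqrt n}{\delta},\qquad
\frac1\delta\le T\le\frac{C\kappa^4\,n\log n}{\delta}\,\min\{\sqrt n,\ L\log n\}.
\]
\end{thm}

\begin{proof}
The lower bounds follow from Proposition \ref{lower}. An eigenvector of $A'$ in $X$ shows that $\delta\le\|QAP\|$. Hence $L\ge\log2$ and $\tau+\tau_S\le C\kappa^2/\delta$, where $\tau=4\pi/\delta$. Take $\Xi$ from Lemma \ref{hautus}. Lemma \ref{borsuk} with $k=0$ and $M=5\sqrt n$ gives
\begin{equation}\label{t1}
t_1\le C\kappa^3\sqrt n/\delta,
\end{equation}
and the same holds for $-A$. Proposition \ref{gates} now gives the bound on $\Ts$, and the bound on $T$ with $\sqrt n$ in place of the minimum. For the remaining bound it suffices to prove
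\begin{equation}\label{tm}
t_m\le\frac{C\kappa^4nL}{m\delta}\qquad(1\le m\le n).
\end{equation}

By \eqref{modulus} there is a set $\Omega\subset[0,\tau]$ of at most $Ce^L$ points, containing $0$, such that each $\Xi(t)$ is within $1$ in operator norm of some $\Xi(u)$, $u\in\Omega$. Put $p=2\lceil L\rceil$ and
\[
\nu(x)=\Big(\sum_{u\in\Omega}|\Xi(u)x|^p\Big)^{1/p}\qquad(x\in X).
\]
This is a norm on the real Euclidean space $X$, smooth away from $0$, and $N\le2\nu$. The Gaussian moment bound $(\mathbb E|B\gamma|^p)^{1/p}\le C\sqrt p\,\|B\|_2$ gives $\mathbb E\nu(\gamma)\le C\sqrt{nL}$.

For $1\le k\le n$ take $F$ from \eqref{lowM}, and let $g(x)$ be the projection of $\nabla(\nu^2)(x)$ onto $F^\perp$, regarded as a subspace of $\R^k$. This map is continuous and odd. If $x\ne0$ and $g(x)=0$, then $y=\nabla\nu(x)$ lies in $F$ and $\nu^*(y)=1$, so
\[
N(x)\le2\nu(x)=2\operatorname{Re}\ip yx\le C_1\sqrt{nL/k}\,|x|.
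\]
Thus Lemma \ref{borsuk} applies with $M=C_1\sqrt{nL/k}$, where we take $C_1\ge2$. Since $s\le\kappa$, we have $s+k\ell<C_2\kappa\sqrt{nLk}$ for a constant $C_2\ge2$. If $m\ge C_2\kappa\sqrt{nL}$, choose $k=\lfloor m^2/(C_2^2\kappa^2nL)\rfloor$. Then $1\le k\le n$, $m>s+k\ell$ and $M\le C\kappa nL/m$, which gives \eqref{tm}. For smaller $m$, \eqref{tm} follows from \eqref{t1}.
\end{proof}

For an adjacency or Laplacian matrix in which the vertices of $S$ have degree at most $\Delta\ge1$, we have $\kappa\le s(s\Delta)^{1/4}$, whatever the rest of the graph may be. After a change of basis, the case $s=1$ also covers the controls $zz^*$ of \cite{GS}.

We now allow $S$ to be arbitrary. Amplitude can no longer be moved directly between the control vertices, and we use a different argument.

\begin{lem}\label{spread}
Suppose $\varepsilon>0$. If $Y$ is Hermitian, commutes with $K$ and satisfies $i[A,Y]\le I$, then its eigenvalues lie in an interval of length $\Lambda:=2\pi n/\varepsilon$.
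\end{lem}

\begin{proof}
Let $y_1\le\dots\le y_n$ be the eigenvalues, with $w=y_n-y_1>0$, and let $[\tilde a_{jk}]$ be the matrix of $A$ in a corresponding orthonormal eigenbasis. There $I-i[A,Y]$ is positive semidefinite with unit diagonal, so $|\tilde a_{jk}|\,|y_k-y_j|\le1$.

There is an $m<n$ such that $y_k-y_j\ge(k-j)w/(2n)$ whenever $j\le m<k$. Otherwise the intervals $[j,k]$ violating this inequality would cover $[1,n]$. A minimal subcover covers each unit interval at most twice, and summing over it gives $w<2(n-1)w/(2n)$, which is absurd.

The spectral projector $\Pi$ for $y_1,\dots,y_m$ commutes with $K$. The Hilbert matrix $[1/(j+k-1)]$ has norm at most $\pi$, so $\varepsilon\le\|(I-\Pi)A\Pi\|\le2\pi n/w$.
\end{proof}

In the next two proofs we use only vertex $1$ as a linear input. Thus we put $Q_1=I-P_1$, and $\hat\xi$ denotes $Q_1\xi+\sqrt{1-|Q_1\xi|^2}\,e_1$. The sets $\RR_t$ still refer to all of $S$. We have
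\begin{equation}\label{follow}
\widehat{U\xi}\in\Rb_t\,\hat\xi\qquad\text{whenever }|\xi|\le\tfrac12\text{ and }U\in\Rb_t .
\end{equation}
For $U=e^{-itA}$ this is Lemma \ref{sim}(a) for the set $\{1\}$, and for $U\in K$ it is immediate. The general case follows by taking products and limits. For a unit vector $\psi$ put $\vartheta(\psi)=\arcsin|Q_1\psi|$.

\begin{lem}\label{contract}
If $\varepsilon>0$, then for every unit vector $\psi$ there is $U\in\Rb_{16n\Lambda}$ with $\vartheta(U\psi)\le\frac{12}{13}\vartheta(\psi)$.
\end{lem}

\begin{proof}
After a change of phase at vertex $1$ we may assume $\psi=\hat\phi$, where $\phi=Q_1\psi\ne0$. Put $R=|\phi|/2$ and $\eta=R/16$. For $|\xi|\le1/2$, let $\varphi(\xi)$ be the smaller of $17n\Lambda$ and the least time needed to steer $\hat\xi$ into $\{\psi':|Q_1\psi'|\le\eta\}$. This function is lower semicontinuous, is $K$-invariant, depends only on $Q_1\xi$, and vanishes for $|\xi|\le\eta$. By \eqref{follow}, $\varphi(e^{-ihA}\xi)\ge\varphi(\xi)-h$ for $h\ge0$.

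Put $f=2^{\varphi/\Lambda}$. For $0<u\le1/4$ define, with Lebesgue measure on $\C^n$,
\[
M=\int_{|\xi|^2\le u}f(\xi)\,\xi\xi^*\,d\xi,\qquad G(u)=\int_{|\xi|^2\le u}f(\xi)(u-|\xi|^2)\,d\xi .
\]
The matrix $M$ is positive definite, commutes with $K$, and satisfies $e^{ihA}Me^{-ihA}\ge2^{-h/\Lambda}M$. The logarithm is operator monotone, so $Y=-\Lambda\log_2M$ satisfies $e^{ihA}Ye^{-ihA}\le Y+hI$, and hence $i[A,Y]\le I$. By Lemma \ref{spread}, the eigenvalues of $M$ are within a factor $2$ of each other. Therefore $\tr M\le(2n-1)M_{11}$.

On a disc $\{|\xi_1|\le\rho\}$ the functions $|\xi_1|^2$ and $\rho^2-|\xi_1|^2$ have the same integral. As $f$ does not depend on $\xi_1$, this gives $M_{11}=G(u)$. Also $\tr M=uG'(u)-G(u)$. Hence $uG'\le2nG$, and
\[
G(R^2)\le(R/\eta)^{4n}G(\eta^2)<2^{16n}\eta^2v,
\]
where $v$ is the volume of a ball of radius $\eta$. On the ball $|\xi-\phi/4|\le\eta$ we have $R^2-|\xi|^2\ge\eta^2$. So this ball contains a point $\xi$ with $\varphi(\xi)<16n\Lambda$. Adjusting the final phase, we obtain $U\in\Rb_{16n\Lambda}$ with $U\hat\xi=\hat\zeta$ and $|\zeta|\le\eta$. The map $\xi\mapsto\hat\xi$ is $2$-Lipschitz on $\{|\xi|\le1/2\}$, so
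\[
\vartheta(U\psi)\le d(\hat\phi,\widehat{\phi/4})+4\eta\le\vartheta(\psi)-\frac{|\phi|}8\le\Big(1-\frac1{4\pi}\Big)\vartheta(\psi)\le\frac{12}{13}\vartheta(\psi).\qedhere
\]
\end{proof}

\begin{thm}\label{general}
For every Hermitian $A$ and every nonempty $S\subseteq V$, with $\varepsilon=\min(\delta,\sigma)$,
\[
\frac1\varepsilon\le\Ts\le\frac{Cn^3}\varepsilon,\qquad\frac1\varepsilon\le T\le\frac{Cn^4\log n}\varepsilon .
\]
\end{thm}

\begin{proof}
By Propositions \ref{lower} and \ref{gates}, it suffices to show that $t_1\le Cn^2\Lambda$ when $\varepsilon>0$.

Put $W_0=I$. For $k=1,\dots,n$ we define $U_k$, $W_k=U_kW_{k-1}$ and $x_k=W_k^*e_1$ as follows. Choose a unit vector $y_k$ orthogonal to $x_1,\dots,x_{k-1}$, and let $U_k$ be given by Lemma \ref{contract} for $\psi=W_{k-1}y_k$. Then $|\ip{x_k}{y_k}|\ge\cos(6\pi/13)>1/10$, so $|\det[x_1,\dots,x_n]|\ge10^{-n}$.

By Cramer's rule, every $\xi$ with $|\xi|\le10^{-n}/(2n)$ equals $\sum c_kx_k$ with $\sum|c_k|\le1/2$. The vectors $\xi^{(k)}=W_k\sum_{j>k}c_jx_j$ have norm at most $1/2$, and
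\[
\xi^{(0)}=\xi,\qquad U_k\xi^{(k-1)}=\xi^{(k)}+c_ke_1,\qquad\xi^{(n)}=0.
\]
The map $\xi\mapsto\hat\xi$ ignores the first coordinate, so by \eqref{follow} we can steer $\hat\xi$ to $\hat0=e_1$ in time $16n^2\Lambda$. Any unit vector is brought to such a $\hat\xi$ by $O(n)$ applications of Lemma \ref{contract} and a change of phase.
\end{proof}

\begin{cor}\label{criterion}
Let $A$ be Hermitian, and join $j,k\in S$ if $(A^m)_{jk}\ne0$ for some $m$. The quantum system is controllable if and only if the Kalman condition holds and this graph on $S$ is connected. If $A$ is the Laplacian of a connected unweighted graph and $S\ne V$, then $1/\delta\le T\le Cn^8/\delta$.
\end{cor}

\begin{proof}
If $\varepsilon=0$ the generators have a common proper invariant subspace, and if $\varepsilon>0$ then $T<\infty$. The Kalman condition says that $\delta>0$. If $\sigma=0$, a minimizing projector commutes with all $A^m$ and so disconnects the graph on $S$. Conversely, if $S'\ne S$ is a component, the projector onto $\Span\{A^me_j:j\in S',\,m\ge0\}$ shows that $\sigma=0$.

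For a Laplacian, let $\mathbf1$ be the all-ones vector and $\lambda_2\ge4/n^2$ the algebraic connectivity \cite{Fi}. If $\Pi$ attains $\sigma$, then $\Pi\mathbf1$ has an entry $0$ and an entry $1$. Hence
\[
\lambda_2/\sqrt2\le|A\Pi\mathbf1|=|[A,\Pi]\mathbf1|\le\sigma\sqrt n .
\]
Since $\delta\le\|A\|\le n$, we get $1/\varepsilon\le n^{7/2}/\delta$.
\end{proof}

If $A$ is real, $\G(A)$ is connected and the couplings have one sign, the graph on $S$ is complete by \cite[Lemma 3.5]{BDHSY}. Corollary \ref{criterion} then reduces to the main theorem of that paper.

The next example shows that the bounds $\sqrt n/\delta$ and $nL\log^2n/\delta$ in Theorem \ref{sharp} do not hold with smaller powers of $n$.

\begin{ex}\label{star}{\rm
Let $\G(A)$ be the star with center $1$, let $a_{11}=0$, $a_{1k}=1$ and $a_{kk}=k$ for $k\ge2$, and let $S=\{1\}$. We claim that, for large $n$,
\[
\tfrac18\le\delta\le1,\qquad\Ts\ge c\sqrt n,\qquad T\ge cn/\log^2n.
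\]
Note that $\|A\|\le2n$, so $L=O(\log n)$.

For a unit $x\in X$ and $\lambda\in\R$ put $\rho^2=|(A-\lambda)x|^2=|\sum x_k|^2+\sum(k-\lambda)^2|x_k|^2$. If $k_0\ge2$ is the index nearest to $\lambda$, the Cauchy--Schwarz inequality gives $\sum_{k\ne k_0}|x_k|\le\pi\rho$. Hence $1\le\sum|x_k|\le(1+2\pi)\rho$ and $\delta\ge1/8$. The choice $x=e_2$, $\lambda=2$ gives $\delta\le1$.

Let $l=\lfloor n/2\rfloor$, and let $x$ be the unit vector proportional to $\sum_{k=2}^{2l}(l-|k-l-1|)e_k$. These coefficients are those of a Fej\'er kernel with integral $2\pi l$, and their squares sum to at least $l^3/2$. So $\int_0^{2\pi}|\sum x_ke^{iku}|\,du\le2\pi\sqrt{2/l}$. Every quantum evolution solves \eqref{linear} with an input of modulus at most $1$. If $x\in\RR_te_1$, Duhamel's formula therefore gives
\[
1\le\int_0^t\Big|\sum x_ke^{iku}\Big|\,du\le(t+2\pi)\sqrt{2/l}.
\]
This proves the bound on $\Ts$.

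For $T$ we count, in the spirit of \cite{LM}. Put $h=1/\|A\|$ and $b=QAe_1$. An element of $\RR_h$ has the form $e^{-itA'}DW$, where $t\le h$, $D\in K$, and $W$ is the propagator on $[0,t]$ of $v(u)e^{iuA'}be_1^*$ plus its adjoint, with $|v|=1$. Replacing $e^{iuA'}$ by its Taylor polynomial of degree $k-1$ changes $W$ by at most $1/k!$. The new propagator lies in the unitary group of the fixed space $\Span\{e_1,b,\dots,A'^{k-1}b\}$. For $0<\eta\le1$, the smallest $\eta$-net of $U(m)$ in operator norm has between $(c/\eta)^{m^2}$ and $(C/\eta)^{m^2}$ points \cite{Sz}. Taking $k=\lceil C\log n\rceil$, we see that $\RR_h$ lies within $O(n^{-3})$ of a set of $\exp(C\log^3n)$ unitaries. If $(\RR_h)^N=U(n)$ with $N\le n^2$, then $U(n)$ has an $O(1/n)$-net of size $\exp(CN\log^3n)$. This forces $N\ge cn^2/\log^2n$, and the claim follows.}
\end{ex}

In a uniform chain only the few modes near the band edges are slow. Lemma \ref{borsuk} lets most of the state transfers avoid them.

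\begin{thm}\label{chain}
Let $A$ be the adjacency matrix of the path on $n\ge3$ vertices, and let $S=\{1\}$ be an end vertex. Then
\[
cn^2\le\Ts\le Cn^2,\qquad cn^2\le T\le Cn^2\log^2n.
\]
\end{thm}

\begin{proof}
Put $\theta_j=j\pi/n$ for $1\le j<n$. We use an orthonormal basis of $X$ in which $A'$ is diagonal with entries $\lambda_j=2\cos\theta_j$ and $b=QAe_1$ has coordinates $\beta_j=\sqrt{2/n}\,\sin\theta_j$. A vector orthogonal to $b$ in the span of the first two basis vectors gives $\delta\le\lambda_1-\lambda_2\le3\pi^2/n^2$. The lower bounds follow, as in \cite{BBZ}.

Fix an integer $1\le q\le n/2$ and put $J=\{q,\dots,n-q\}$, so that $\sin\theta_j\ge2q/n$ on $J$. Let $B$ be the matrix with rows $1\le l<n$ and columns $j\in J$ given by $B_{jj}=0$ and
\[
B_{lj}=\frac{\beta_l}{\beta_j(\lambda_l-\lambda_j)}=-\frac1{4\sin\theta_j}\Big(\cot\frac{\pi(l-j)}{2n}+\cot\frac{\pi(l+j)}{2n}\Big)\qquad(l\ne j).
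\]
The circulant matrix of order $2n$ with zero diagonal and entries $\cot(\pi(l-j)/2n)$ has eigenvalues $0$ and $2i(n-m)$, $1\le m<2n$, so its norm is at most $2n$. Both cotangent terms are submatrices of it, except that the entries $\cot\theta_j$, of modulus at most $n$, are omitted from the second. Hence $\|B\|\le5n\cdot n/(8q)\le n^2/q$.

Put $\tau=4n^2/q$. For $z\in\C^J$, use in \eqref{linear} the input $w(t)e_1$, where $w(t)=\frac i\tau\sum_{j\in J}z_j\beta_j^{-1}e^{-i\lambda_jt}$. The state starting from $x\in X$ is $\phi(t)=e^{-itA'}(x+\Gamma(t)z)$, where
\[
\Gamma_{jj}(t)=t/\tau,\qquad\Gamma_{lj}(t)=\frac{e^{i(\lambda_l-\lambda_j)t}-1}{i\tau}\,B_{lj}\quad(l\ne j).
\]
The off-diagonal part of $\Gamma(t)$ has norm at most $2\|B\|/\tau\le1/2$. So there is a unique $z$, linear in $x$, for which $\phi_j(\tau)=0$ for all $j\in J$, and $|z|\le2|x|$. On $[0,\tau]$ we then have $|\phi(t)|\le4|x|$. Also $|w(t)|\le|x|$, because $\sum_{j\in J}\beta_j^{-2}\le n^4/(8q^2)$.

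Apply Lemma \ref{borsuk} with $M=5$ and $\ell=16$, letting $g(x)$ consist of the remaining $2(q-1)$ complex coordinates of $\phi(\tau)$. It gives $t_m\le18\tau$ if $q=1$ or $m>1+64(q-1)$. Taking $q=\lceil m/65\rceil$ yields $t_m\le Cn^2/m$ for all $m$. Since $-A$ is conjugate to $A$ by a diagonal sign matrix, Proposition \ref{gates} completes the proof.
\end{proof}

\section{Zero forcing and control times}\label{zf}

Theorem 4.1 of \cite{BDHSY} also has a quantitative form, valid for couplings of arbitrary phase. Kenter and Lin \cite{KL} used the propagation time to bound errors in approximate null vectors. We apply the same idea to approximately commuting projectors.

\begin{thm}\label{forcing}
Let $A$ be Hermitian with $\G(A)$ connected, and let $a_0$ be the smallest modulus of a nonzero off-diagonal entry. If $S$ is a zero forcing set with propagation time $p$, then
\[
\varepsilon\ge a_0\Big(\frac{a_0}{5\|A\|}\Big)^p,\qquad\text{and hence}\qquad T\le\frac{Cn^4\log n}{a_0}\Big(\frac{5\|A\|}{a_0}\Big)^p .
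\]
\end{thm}

\begin{proof}
Let $\Pi$ attain $\varepsilon$. Let $S_k$ be the black set after $k$ rounds and $J_k$ its coordinate projector. For each $w\in S_{k+1}\setminus S_k$ choose $u(w)\in S_k$ whose only neighbor outside $S_k$ is $w$. Define a diagonal matrix $Z$ with entries in $\{0,1\}$ by $Ze_j=\Pi e_j$ for $j\in S$ and, recursively, $Z_{ww}=Z_{u(w)u(w)}$. Put $E=\Pi-Z$ and $m_k=\|EJ_k\|$, so that $m_0=0$.

Fix $k<p$, and let $F$ be the coordinate projector of the vertices $u(w)$, $w\in S_{k+1}\setminus S_k$. By the choice of $Z$ we have $[A,Z]F=J_k[A,Z]F$, so
\[
\|[A,Z]F\|\le\|J_k([A,\Pi]-[A,E])J_k\|\le\varepsilon+2\|A\|m_k .
\]
The matrix $(I-J_k)AF$ maps $e_{u(w)}$ to $a_{w,u(w)}e_w$, and
\[
E(I-J_k)AF=AEF-[A,\Pi]F+[A,Z]F-EJ_kAF .
\]
Therefore $a_0\|E(J_{k+1}-J_k)\|\le2\varepsilon+4\|A\|m_k$. With $q=5\|A\|/a_0\ge5$, this gives $m_{k+1}\le qm_k+2\varepsilon/a_0$, and so
\[
2\|A\|\,\|E\|=2\|A\|m_p\le\varepsilon(q^p-1).
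\]
If $Z$ is $0$ or $I$, then $\|E\|=1$ and $\varepsilon q^p\ge2\|A\|\ge a_0$. Otherwise some edge joins vertices at which $Z$ takes different values, and $a_0\le\|[A,Z]\|\le\varepsilon+2\|A\|\,\|E\|\le\varepsilon q^p$. Now apply Theorem \ref{general}.
\end{proof}

The exponent $p$ cannot be lowered.

\begin{ex}{\rm
Fix $p\ge1$. Take the path on $n=2p+2$ vertices with unit weights, with diagonal entries $0$ on the first half and $h\ge5$ on the second half. The set $S=\{1,n\}$ has propagation time $p$. The eigenvalues of $A'$ on $X$ lie within $2$ of $0$ or of $h$. Let $\Pi'$ be the spectral projector in $X$ of the first group. For an eigenvector $x$ in that group, backward induction from $x_n=0$ gives $|x_j|\le|x_{j-1}|/(h-3)$ for $p+2\le j<n$. Thus $|\Pi'e_{n-1}|=O(h^{-p})$, and symmetrically $|(I-\Pi')e_2|=O(h^{-p})$. Hence $\|[A,P_1+\Pi']\|=O(h^{-p})$. By Proposition \ref{lower}, $T$ grows at least like $h^p$ as $h\to\infty$, while $a_0=1$ and $\|A\|\le h+2$.}
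\end{ex}

\section{Conclusion}\label{end}

The equivalence between linear and quantum controllability on networks extends to control times, when the control fields are unbounded. For one control vertex, or a connected control set with bounded $\kappa$, the Kalman margin determines the state transfer time up to a factor $\sqrt n$, and the control time up to a factor $n$ and logarithms of $n$ and $\|A\|/\delta$. These powers are optimal. For scattered control vertices our bounds are polynomial, and we have not determined the optimal powers. We also do not know whether the dependence on $\|A\|/\delta$ in Theorem \ref{sharp} is necessary, or whether the logarithms in Theorem \ref{chain} can be removed. Finally, the proofs use measure and topological arguments, and it would be useful to have efficient algorithms that find controls of these durations.

\end{document}
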